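# String Transformations Cannot Be Learned Even Approximately in Edit Distance, Assuming Exponentially Hard LWE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

"NE 5th Ave" becomes "North East Fifth Avenue" when each token is replaced by its entry in a dictionary. Given many pairs of this kind, can we learn to rewrite new records well enough for approximate matching? For similarity functions that ignore token order, linear algebra suffices. We show that for edit distance even a very weak guarantee is impossible in the worst case, assuming that learning with errors (LWE) has no $2^{o(m)}$-time algorithm in dimension $m$. For every constant $\varepsilon>0$, no polynomial-time learner achieves edit similarity $\varepsilon$ with probability $\varepsilon$ on all dictionaries and record distributions. This holds when the examples are error-free, every rule replaces one token by one or two tokens, and the learner may use any hypothesis. Negative examples do not help.

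## 1. INTRODUCTION

Records that describe one entity often follow different conventions. Matching systems bridge these differences with *string transformations* such as `Ave` → `Avenue`. Arasu, Chaudhuri and Kaushik [3] proposed learning the transformations from pairs of matching strings. They look for a few rules that cover most tokens of the examples, prove that this problem is NP-hard, and analyze a greedy algorithm.

The purpose of such a tool is to handle records that it has not seen. NP-hardness says little about this purpose, for two reasons. First, a learner need not output a concise set of rules, since any program that rewrites new records will do. Second, the rewriting need not be exact, since it is followed by an approximate comparison. We ask whether learning becomes tractable when both relaxations are allowed.

We study a very simple setting, illustrated in Figure 1. Every token has one fixed replacement, and the right string of an example is the concatenation of the replacements. The learner is only missing the boundaries between them.

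| Left | Right |
|---|---|
| NE 5th Ave | North East Fifth Avenue |
| 5th St SW | Fifth Street South West |
| Univ Ave NE | ? |

*Figure 1: Two examples and a new record*

### Overview and Contributions

The answer depends on the similarity function. The alignments of [3] deliberately ignore the order of rule applications. Under that convention our setting is easy, because the bag of tokens in the missing string can be predicted exactly (Section 5.2).

Our main result (Theorem 1) concerns edit distance. Assuming that LWE is exponentially hard, no polynomial-time learner can guarantee 1% similarity on 1% of new records. The result is asymptotic, and it is worst-case over dictionaries and distributions with growing vocabularies. Under the same assumption, labeled pairs do not suffice to tell exact matches from almost totally dissimilar non-matches (Section 5.1). This limits what can be expected from negative examples, a direction raised in [3].

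The proof builds a dictionary that decrypts ciphertexts. There are two obstacles. An example exposes the replacement of every token, so the concatenation itself must hide all intermediate values. Also, changing a few replacements changes only a few output tokens, whereas different plaintexts must yield strings with almost nothing in common. Section 3 develops a way to hide a computation while retaining a measurable edit distance between its outcomes. Section 4 amplifies this distance using a redundant encoding of the ciphertext.

## 2. PRELIMINARIES

### 2.1 Dictionaries and Similarity

A *dictionary* $h$ maps each token of a vocabulary $\Sigma$ to a string of one or two tokens over a vocabulary $\Gamma$. We extend $h$ to records by concatenation. Let $\mathrm{lcs}$ denote the length of a longest common subsequence, and put

$$\mathrm{sim}(Y,Z)=\frac{\mathrm{lcs}(Y,Z)}{\max(|Y|,|Z|)}.$$

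The edit distance of $Y$ and $Z$ is at least $(1-\mathrm{sim}(Y,Z))\max(|Y|,|Z|)$. Thus $\mathrm{sim}$ is an upper bound on the usual edit similarity.

### 2.2 Transformation Prediction Problem

**Prediction Problem:** A learner receives independent examples $\langle X,h(X)\rangle$, where both $h$ and the distribution of $X$ are unknown. It then receives a fresh $X$ from the same distribution and outputs a string $Z$. It is an *$\varepsilon$-learner* if, for every dictionary and distribution,

$$\Pr[\mathrm{sim}(Z,h(X))\ge\varepsilon]\ge\varepsilon .$$

The probability is over the examples, the fresh record and the learner's coins. Polynomial time means polynomial in $|\Sigma|$, $|\Gamma|$ and a given bound on the record length.

We use the decision version of LWE [16]. Let $q$ be the least prime above $m^2$, and let $s\in\mathbb F_q^m$ be uniform. A sample is $(a,\langle a,s\rangle+e)$, where $a$ is uniform and $e$ is a discrete Gaussian of width $m$. In particular, $|e|\le m^{3/2}$ except with probability $2^{-\Omega(m)}$.

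**ASSUMPTION 1.** *No probabilistic algorithm running in time $2^{o(m)}$ distinguishes these samples from uniform ones with constant advantage for all large $m$. The algorithm may draw as many samples as its time allows.*

The attacks we know, including lattice reduction and the method of [5], need time $2^{\Omega(m)}$ at these parameters.

**THEOREM 1.** *If a polynomial-time $\varepsilon$-learner exists for some constant $\varepsilon>0$, then these LWE samples can be distinguished from uniform with constant advantage in time $2^{O(m/\log^{0.4}m)}$. Under Assumption 1, no such learner exists.*

### 2.3 Trees and Programs

Our strings have structure at many scales, so we describe them by ordered trees with letters at the leaves. All leaves have the same depth. Internal nodes at the same depth have the same number of children, at least two. These numbers form the *shape* of the tree, and its *size* is the number of leaves.

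*Tagging* a tree by $t$ replaces each letter $a$ by $(t,a)$. The tree $U\otimes V$ is obtained by replacing each leaf $a$ of $U$ with $V$ tagged by $a$.

**DEFINITION 1.** *Let $K\ge0$ be a function on pairs of letters, called a kernel. For leaves, put $\sigma_K(a,b)=K(a,b)$.*

*Now let $U,V$ have the same shape, with $n$ children each. Repeat their lists of children $I$ and $J$ times, respectively. A* fractional alignment *is a finite sequence of steps $(i_t,j_t,\lambda_t,\mu_t)$, where $i_t$ and $j_t$ are nondecreasing positions in the two lists and $\lambda_t,\mu_t\ge0$. The weights $\lambda_t$ at each position of the first list sum to at most 1, and likewise for $\mu_t$ in the second. Put*

$$\sigma_K(U,V)=\sup\ \frac1{n\sqrt{IJ}}\sum_t\sigma_K(U[i_t],V[j_t])\sqrt{\lambda_t\mu_t},$$

*over all $I,J\ge1$ and all fractional alignments. The* overlap *$\sigma$ is $\sigma_K$ for $K(a,b)=[a=b]$.* □

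We use three facts throughout.

1. $\sigma_K$ is monotone, positively homogeneous and subadditive in $K$.
2. Suppose that $K$ is the indicator of $A\times B$, and that letters of $A$ and $B$ occupy fractions $\theta$ and $\theta'$ of the leaves of $U$ and $V$. Then $\sigma_K(U,V)\le\sqrt{\theta\theta'}$. In particular, $\sigma\le1$.
3. The subtrees at any fixed depth may be treated as letters, with their overlaps as the kernel.

Each follows by induction on the height, using Cauchy–Schwarz for the second. They imply

$$\sigma(U\otimes V,U'\otimes V')\le\sigma(U,U')\,\sigma(V,V').$$

They also imply that, if children are tagged by their positions, then $\sigma(U,V)$ is at most the average of $\sigma(U[i],V[i])$.

Given a finite set $\mathcal A$, assign distinct Hadamard codewords $(\mathrm{bit}_i(c))_i$ of length at most $2|\mathcal A|$ to its elements $c$. Any two differ in half their positions. For trees $T_0,T_1$ of the same shape, let $\mathrm{Code}_c(T_0,T_1)$ have as its $i$th child $T_{\mathrm{bit}_i(c)}$ tagged by $i$. For $c\ne c'$,

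$$\sigma\big(\mathrm{Code}_c(T_0,T_1),\mathrm{Code}_{c'}(T_0,T_1)\big)\le\frac{1+\sigma(T_0,T_1)}2.\tag{1}$$

Next we describe the trees that a dictionary can produce. Let the inputs $x=(x_j)$ range over a product of finite sets. A *count* is a function $f(x)=\sum_jf_j(x_j)$ with integer summands and $0<\max f\le2\min f$.

**DEFINITION 2.** *A* program *of height 0 outputs a letter that depends on at most two inputs. A program of height $t+1$ produces the children of its root from a sequence of items of two kinds.*

- *A program of height $t$ contributes one child.*
- *A* filler *$L^f$ contributes $f(x)$ copies of $L$. Here $f$ is a count, and $L$ is a nonempty list of trees of height $t$ that has fixed length and depends on at most one input.*

*The output must have the same shape for all $x$. A program is* simple *if its letters depend on at most one input each and its filler lists are constant.* □

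A tree of fixed shape that depends on only one input has a simple program without fillers.

To turn a tree into a string, fix an integer $M$. A leaf $a$ becomes $\bar a=a$, and a tree with $n$ children becomes $\bar U=\overline{U[1]}^{\,M}\cdots\overline{U[n]}^{\,M}$.

**LEMMA 1.** *If $U,V$ have the same shape and height $t$, and $M\ge2t$, then $\mathrm{sim}(\bar U,\bar V)\le\sigma(U,V)+12t/\sqrt M$.*

**Proof:** Put $\eta_0=0$ and $\eta_t=(1+2/M)\eta_{t-1}+2/\sqrt M$. We prove by induction that

$$\mathrm{lcs}(\bar U^I,\bar V^J)\le|\bar U|\big(\sigma(U,V)\sqrt{IJ}+\eta_t(I+J)\big).$$

This is clear for leaves. In general, the two strings consist of $nI$ and $nJ$ blocks, each made of $M$ copies of the string of a child. Group the matches of a common subsequence by the pair of blocks they join. There are at most $n(I+J)$ groups.

Suppose that a group spans $a$ copies in the first string and $b$ in the second. Consecutive groups in a block share at most one copy. Hence the weights $(a-1)/M$ and $(b-1)/M$ form a fractional alignment, and $\sum(a+b)\le(M+2)n(I+J)$.

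Apply the induction hypothesis to each group, and use

$$\sqrt{ab}\le\sqrt{(a-1)(b-1)}+\sqrt{a+b}.$$

Cauchy–Schwarz gives $\sum\sqrt{a+b}\le n(I+J)\sqrt{M+2}$, which completes the induction. Finally, $\eta_t\le6t/\sqrt M$, and we take $I=J=1$. □

**LEMMA 2.** *If $U(x)$ has a program, then $\overline{U(x)}=\varphi_1(x)\cdots\varphi_p(x)$, where each $\varphi_i$ depends on at most two inputs and always outputs one or two letters.*

**Proof:** Expanding the program gives a fixed sequence of single letters and powers $W^f$. Here $W$ has fixed length and depends on at most one input.

Let $r_j=\max f_j-\min f_j$. Since $\sum_jr_j=\max f-\min f\le\min f$, we can write $f$ as a nonnegative constant plus summands $f'_j(x_j)\in[r_j,2r_j]$. Cut $W^{f'_j}$ into $r_j|W|$ pieces of length one or two, and cut the constant power into single letters. □

## 3. HIDING A COMPUTATION

**DEFINITION 3.** *A* $k$-switch with gap $\delta$ *is a pair of trees $\rho_0,\rho_1$ of the same shape with $\sigma(\rho_0,\rho_1)\le1-\delta$ and the following property. For every $F:\mathbb Z\to\{0,1\}$, the map $x\mapsto\rho_{F(x_1+\dots+x_k)}$ on $\{0,\dots,2k^2\}^k$ has a simple program.* □

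The output of a switch reveals the value of $F$ and nothing else.

**THEOREM 2.** *For $k\ge2$ there is a $k$-switch for which both $1/\delta$ and the logarithm of the size are $2^{O(k^{2/3}\log k)}$. The trees and their programs can be constructed in time polynomial in the size.*

The reduction needs this exponent to be $o(k)$. To achieve it, we add inputs in groups of $r$ and lose only a factor $O(r)$ in the gap for each group.

In Sections 3.1 and 3.2 the inputs are $x_0,\dots,x_r\in\{0,\dots,w-1\}$, with $r\ge1$ and $w\ge2$. The input $x_0$ will stand for the sum of all earlier inputs. We call a program *good* if it is simple and every count is affine in $x_0$.

### 3.1 Two Distinct Outputs

**EXAMPLE 1.** *For bits $x,y$, let brackets denote a single letter and consider*

$$0^{2-2x}\;0^y\;[1-x]\;0^{1-y}\;[x]\;0^{2x}.$$

*Each piece depends on one bit. The result is $00010$ if $(x,y)=(0,1)$, and $00100$ otherwise. The outer pieces hide which bracket produced the 1.* □

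**LEMMA 3.** *There are distinct $B_0,B_1\in\{0,1\}^N$, with $N=w^{O(r^2)}$, such that $x\mapsto B_{F(x)}$ has a good program of height one for every Boolean function $F$.*

**Proof:** We treat functions of $x_0,\dots,x_j$ by induction on $j$. For $j=0$, take $B_b=b$ and use a single item.

For the step, let $n=w^{j+1}$ and $z=\sum_{i\le j}w^ix_i$. By induction, there is a sequence of items $G_u$ that writes $B_1$ if $z=u$ and $B_0$ otherwise. Let $t_u(x_{j+1})$ be the value of $F$ when $z=u$. Consider

$$B_0^{\,8n-4z}\ \prod_{u=0}^{n-1}\Big(B_0^{\,1+t_u}\,G_u\,B_0^{\,2-t_u}\Big)\ B_0^{\,4n+4z}.$$

All exponents are counts and are affine in $x_0$. Only $G_z$ writes $B_1$, so the output is

$$B_0^{\,8n+1+F(x)}\,B_1\,B_0^{\,8n-2-F(x)}.$$

These two strings are distinct and do not depend on the choice of $F$. The length has grown by a factor $16n$. □

### 3.2 A Path Between Distant Trees

The strings $B_0$ and $B_1$ are very similar. We obtain distant trees by exchanging them at many scales, one scale at a time.

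**LEMMA 4.** *There are trees $T(0),\dots,T(R)$ of the same shape, with $R$ and the logarithm of the size at most $w^{O(r^2)}$, such that:*

*(i) for $0\le v<R$, any Boolean $F$, and any Boolean $\chi$ that depends on one input, the map $x\mapsto T\big(\chi(x)(v+F(x))\big)$ has a good program;*

*(ii) $\sigma(T(0),T(R))\le1/2$.*

**Proof:** Let $E=16N^2$ and

$$\omega_b=*^E B_b[1]\ *^E B_b[2]\cdots *^E B_b[N]\ \#^E .$$

This string has length $n=(N+1)E+N$. Its *slots* are the $N$ positions holding bits, and its *body* is everything before the run of $\#$.

Define trees $T_j(v)$ for $0\le v\le j$, starting from a single leaf $T_0(0)$.

- The $i$th child of $T_j(0)$ is $T_{j-1}(0)$, tagged by $\omega_0[i]$.
- For $v\ge1$, the $i$th child of $T_j(v)$ is tagged by $\omega_1[i]$. It is $T_{j-1}(v-1)$ if $\omega_0[i]=\omega_1[i]$, and $T_{j-1}(0)$ otherwise.

Put $R=n$ and $T(v)=T_R(v)$.

*(i)* We prove the claim for $T_j$ and $v<j$ by induction on $j$. If $v=0$, the children are copies of $T_{j-1}(0)$ whose tags spell $\omega_{\chi F}$. Apply Lemma 3 to $\chi F$, replace each bit by the corresponding $E+1$ children, and append the children tagged $\#$.

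Suppose that $v\ge1$. Where $\omega_0$ and $\omega_1$ agree, the child is $T_{j-1}(\chi(v-1+F))$ with a constant tag, and induction applies. Where they differ, the child depends only on $\chi$ and needs no fillers.

*(ii)* It suffices to show that $\sigma(T_{j-1}(0),T_{j-1}(j-1))\le s$, with $s\ge1/2$, implies

$$\sigma(T_j(0),T_j(j))\le s(1-1/n).\tag{2}$$

Indeed, $(1-1/n)^n<1/2$.

Take a fractional alignment of $I$ and $J$ copies. Discard steps of value zero and divide all overlaps by $s$. Every step now joins equal tags. Its coefficient is at most 2 if it joins slots with different indices, and at most 1 otherwise.

Join two bodies by an edge if some step connects them. We split the steps into groups: one for each component of this graph, and one for all steps on $\#$. To each group we charge $A$ positions of the first list and $B$ of the second, so that its value is at most $\sqrt{AB}$. We use Cauchy–Schwarz to bound the value of any set of steps.

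*A component with one body on each side.* Suppose that every step between slots joins equal indices. Some slot is unused because $B_0\ne B_1$, so the value is at most $NE+N-1$.

Otherwise, a step joins slots $i\ne i'$. Splitting the steps on $*$ at this step bounds the value by

$$E\Big(\sqrt{ii'}+\sqrt{(N-i)(N-i')}\Big)+2N\ \le\ NE-\frac E{8N}+2N\ =\ NE.$$

Here we used $(\sqrt i-\sqrt{i'})^2\ge1/(4N)$. In either case, charge all but one position of each body.

*A component with $a$ and $b$ bodies, where $a+b\ge3$.* Its value is at most $(NE+2N)\sqrt{ab}$. No step on $\#$ occurs between two steps that touch the same body. By connectivity, none occurs between the first and last steps of the component. Hence the run of $\#$ after each of its bodies is unused, except possibly for the last body on each side.

Charge these unused runs, and all but one position of each body. By symmetry assume $a\ge2$. Then $A\ge a(NE+E/2)$ and $B\ge bNE$. This suffices, since $(NE+E/2)NE\ge(NE+2N)^2$.

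*The steps on $\#$.* Charge the runs that they use.

No position is charged twice, and every body has an uncharged position. The total value is therefore at most $\sqrt{(n-1)I\cdot(n-1)J}$, which proves (2). □

### 3.3 Arrays With Hidden Shifts

Fillers can shift a list of children by an amount that depends on the inputs. The ends of the list would reveal this amount. We hide them by letting the children fade, along a path such as that of Lemma 4, into the tree used by the fillers.

Fix positive integers $\ell,H,R$ and $n>4H$. For $0\le z<n$ and $\pi\in\{0,\dots,n-1\}^\ell$, put

$$\mathrm{ramp}(z)=\min\Big(R,\Big\lfloor\frac{\min(z,n-1-z)}{2H}\Big\rfloor\Big),\qquad \mathrm{ramp}(\pi)=\min_i\mathrm{ramp}(\pi_i).$$

At most a fraction $4\ell HR/n$ of all $\pi$ have $\mathrm{ramp}(\pi)<R$.

An *index* is a vector $g\in\{H,\dots,n-2H-1\}^\ell$. Suppose that for each $i$ and each prefix $g_1,\dots,g_{i-1}$ we are given a *shift* $\Delta_i(x)\in[0,H]$, which is a sum of integer functions of single inputs. The *position* of $g$ is the vector $\pi$ with $\pi_i=g_i+\Delta_i(x)$.

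**LEMMA 5.** *Let a program $C_g$ be given for every index, together with a constant* blank *tree, all of the same shape. There is a program whose output has $\ell$ levels of arity $n$ above subtrees, called* cells, *with the following properties.*

*(i) The cell at the position of $g$ is $C_g(x)$.*

*(ii) Every other position holds the blank tree and has $\mathrm{ramp}(\pi)=0$.*

*(iii) For each $g$ there is $v<R$ such that its position has $\mathrm{ramp}(\pi)\in\{v,v+1\}$ for all $x$.*

*The program is good if every $C_g$ is good and the shifts are affine in $x_0$.*

**Proof:** At level $i$, write $H+\Delta_i$ subtrees made of blank cells, then the subprograms for all values of $g_i$, then $2H-\Delta_i$ further blank subtrees. Both exponents are counts. The fillers stay within the first and last $2H$ positions, which gives (ii).

For fixed $g$, each $\pi_i$ varies by at most $H$. So each $\mathrm{ramp}(\pi_i)$ is confined to two consecutive integers, and so is their minimum. □

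### 3.4 Adding a Group of Inputs

**LEMMA 6.** *Let $w$ be prime and $y=x_0+\dots+x_r\bmod w$. There are trees $U_0,U_1$, with logarithm of the size $w^{O(r^2)}$ and*

$$\sigma(U_0,U_1)\le1-\frac1{8(r+1)},$$

*such that $x\mapsto U_{F(y)}$ has a good program for every $F:\mathbb F_w\to\{0,1\}$.*

**Proof:** We choose the levels and shifts of an array. Indices and positions are read modulo $w$. Every shift is a linear form in $x$, evaluated over the integers with coefficients in $[0,w)$, so we may take $H=(r+1)w^2$.

*Reducing the degree.* Write $F$ as a polynomial $F_{w-1}$ of degree at most $w-1$. For $k=w-1,\dots,1$, let $e_k$ be the coefficient of $Y^k$ in $F_k$. Add two levels, with indices $g_k,g'_k$ and positions

$$p_k=g_k+y,\qquad p'_k=g'_k+e_ky,$$

and put

$$F_{k-1}(Y)=F_k(Y)-(g_k+Y)^{k-1}(g'_k+e_kY).$$

This has degree at most $k-1$, and $e_k$ depends only on earlier indices. The final constant satisfies

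$$F_0=F(y)-\sum_kp_k^{k-1}p'_k .$$

Let $\Phi\in\mathbb F_w^{2w-1}$ list all $p_k$, all $p'_k$, and $F_0$. It is determined by the positions and $F(y)$, and it determines $F(y)$.

*Separating the inputs.* For fixed indices, $\Phi$ is affine in $x$. Write $\Phi=\sum_{j=0}^r\Phi_j(x_j)$, with $\Phi_j$ linear for $j\ge1$. For each $j\ge1$, add $2w-1$ levels with index vector $u_j$ and shifts $\Phi_j(x_j)$. Put

$$c_j=u_j+\Phi_j(x_j)\quad(j\ge1),\qquad c_0=\Phi_0(x_0)-\sum_{j\ge1}u_j .$$

For a fixed index, $c_j$ depends only on $x_j$. On the other hand, $c_1,\dots,c_r$ are parts of the position $\pi$, and $\sum_jc_j=\Phi$. Hence $(c_0,\dots,c_r)=c(\pi,F(y))$ for a function $c$ that is defined at every $\pi$ and does not depend on $F$. Since the tuple determines $F(y)$, we have $c(\pi,0)\ne c(\pi',1)$ for all $\pi,\pi'$.

*The trees.* Take $R$ from Lemma 4 and $n=64\ell HR$, where $\ell=O(rw)$ is the number of levels. The cell of $U_b$ at $\pi$ has $r+1$ children. Child $j$ is

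$$\mathrm{Code}_{c_j(\pi,b)}\big(T(0),T(\mathrm{ramp}(\pi))\big),$$

tagged by $j$. When $\mathrm{ramp}(\pi)=0$ the cell is a constant tree, which we take as the blank.

For a fixed index, every code bit depends on one input, and $\mathrm{ramp}(\pi)$ is a constant plus a Boolean function. Lemma 4(i) therefore gives a good program for the cell. Lemma 5 gives one for $U_{F(y)}$.

*The overlap.* Call a cell *full* if $\mathrm{ramp}(\pi)=R$. At most $1/16$ of the cells are not full. Put $\gamma=1/(4(r+1))$. A full cell of $U_0$ and a full cell of $U_1$ differ in some $c_j$. By (1) and Lemma 4(ii), their overlap is at most $1-\gamma$.

The kernel on cells is thus at most $1-\gamma$, plus $\gamma$ for each of the two cells that is not full. It follows that

$$\sigma(U_0,U_1)\le1-\gamma+2\gamma\sqrt{1/16}=1-\gamma/2.\qquad\square$$

**Proof of Theorem 2:** Let $r=\lceil k^{1/3}\rceil$, and pad the inputs to $\lceil k/r\rceil$ groups of $r$. Choose a prime $w=O(k^3)$ larger than any possible sum. With no inputs, two distinct leaves form a switch with gap 1.

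Suppose that $\rho_0,\rho_1$ handle the earlier groups with gap $\delta$, and let $x_0$ be the sum of their inputs. In $U_0$, $U_1$ and the programs of Lemma 6, replace every letter $a$ by $\mathrm{Code}_a(\rho_0,\rho_1)$. The result is again a simple program:

- A letter that depends on $x_0$ is written by the earlier switch, one code bit at a time.
- A letter that depends on a new input becomes a tree that depends on that input.
- Filler lists remain constant. Their exponents remain counts, because they are affine in $x_0$.

By (1), the substituted trees have kernel at most $1-\delta/2+(\delta/2)[a=b]$. The new gap is therefore at least $\delta/(16(r+1))$. The logarithm of the size grows by an additive $w^{O(r^2)}$.

After all groups, $1/\delta\le(16(r+1))^{\lceil k/r\rceil}$, and the logarithm of the size is at most $k\,w^{O(r^2)}$. Both are $2^{O(k^{2/3}\log k)}$. Every step is explicit and takes time polynomial in the size. □

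## 4. HARDNESS OF LEARNING

### 4.1 Almost Totally Dissimilar Outputs

To make the outputs differ almost everywhere, we let the inputs be the evaluations of a polynomial. Let $d=\lceil\log^{1.4}m\rceil$ and $D=2d-1$. Let $\mathcal P$ be the space of Laurent polynomials $f(z)=\sum_{|i|<d}f_iz^i$ over $\mathbb F_q$. Two distinct members of $\mathcal P$ agree at fewer than $D$ nonzero points.

**THEOREM 3.** *Fix $\zeta\in(0,1)$ and an integer $Q\ge2$. For large $m$, one can construct in time $2^{m^{o(1)}}$ strings $Y_0,\dots,Y_{Q-1}$ of equal length and functions $\varphi_1,\dots,\varphi_p$ of inputs $x_\alpha\in\mathbb F_q$, $\alpha\in\mathbb F_q^*$, such that:*

*(i) each $\varphi_i$ depends on at most two inputs and outputs one or two letters;*

*(ii) $\mathrm{sim}(Y_\beta,Y_{\beta'})\le\zeta$ for $\beta\ne\beta'$;*

*(iii) if $f\in\mathcal P$ satisfies $x_\alpha=f(\alpha)$ for all $\alpha$, and $f_0$ is within $2q/\sqrt m$ of $\beta q/Q$ modulo $q$, then $\varphi_1(x)\cdots\varphi_p(x)=Y_\beta$.*

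**Proof:** Put $\eta=\zeta/7$. Take a $(D+1)$-switch $\rho_0,\rho_1$ from Theorem 2. Since $D^{2/3}\log D=o(\log m)$, both $1/\delta$ and the logarithm of its size are $m^{o(1)}$.

*A new path.* For $c\in(\mathbb F_q\times\mathbb Z_Q)\cup\{\bot\}$, put $S_c=\mathrm{Code}_c(\rho_0,\rho_1)$, giving $\bot$ the zero codeword. Let $R=\lceil(2/\delta)\ln(1/\eta)\rceil$ and

$$P(c,v)=S_c^{\otimes v}\otimes S_\bot^{\otimes(R-v)}.$$

The tree $P(c,0)$ does not depend on $c$. For $c\ne c'$,

$$\sigma(P(c,R),P(c',R))\le(1-\delta/2)^R\le\eta.\tag{3}$$

*Positions as polynomials.* Fix distinct nonzero $\alpha_1,\dots,\alpha_D$. We use an array with $D$ levels, $H=q$, and shifts $\Delta_i=x_{\alpha_i}\in[0,q)$. Its arity is $n=q\lceil4DR/\eta^2\rceil$.

An integer vector $\pi$ determines $\hat\pi\in\mathcal P$ through $\hat\pi(\alpha_i)=\pi_i\bmod q$. Its constant term is $\hat\pi_0=\sum_i\kappa_i\pi_i$, for fixed $\kappa_i\in\mathbb F_q$ that are not all zero. Under the hypothesis of (iii), the position of an index $g$ satisfies $\hat\pi=\hat g+f$.

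*Windows.* Let $w=2D+1$, $W=w\lceil4R/\eta^2\rceil$ and $T=QW$. Then $T=m^{o(1)}$, so $T\le\sqrt m/2$ for large $m$. Define

$$\psi_i(z)=\big\lfloor T\,(\kappa_iz\bmod q)/q\big\rfloor,\qquad\psi(\pi)=\sum_i\psi_i(\pi_i).$$

Modulo $T$, the integer $\psi(\pi)$ equals $T\hat\pi_0/q$ minus an error in $[0,D)$. Put

$$\mathrm{win}(t)=\big\lfloor\mathrm{dist}(t,W\mathbb Z)/w\big\rfloor,\qquad A(\pi)=\min\big(\mathrm{ramp}(\pi),\mathrm{win}(\psi(\pi))\big),$$

$$\tau_\beta(\pi)=\big(\lfloor\psi(\pi)/W\rfloor-\beta\big)\bmod Q .$$

The cell of the tree $V_\beta$ at $\pi$ has one child for each $\alpha\in\mathbb F_q^*$, namely

$$P\big((\hat\pi(\alpha),\tau_\beta(\pi)),\,A(\pi)\big),$$

tagged by $\alpha$. The cells with $A(\pi)=0$ are all equal, and they serve as the blank.

*The overlap.* Call a cell full if $A(\pi)=R$. At most a fraction $\eta^2$ of the positions have $\mathrm{ramp}(\pi)<R$.

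If $\mathrm{win}(\psi(\pi))<R$, then $T\hat\pi_0/q$ is within $2Rw$ of $W\mathbb Z$. Since $q$ divides $n$, the value $\hat\pi_0$ is uniform in $\mathbb F_q$. So this happens for a fraction at most $4Rw/W+Q/q$ of the positions, which is at most $2\eta^2$ for large $m$. In total, at most a fraction $3\eta^2$ of the cells are not full.

Consider full cells at $\pi$ in $V_\beta$ and at $\pi'$ in $V_{\beta'}$, with $\beta\ne\beta'$. If $\hat\pi=\hat\pi'$, then $\psi(\pi)=\psi(\pi')$, so their values of $\tau$ differ. Otherwise, their polynomials agree at fewer than $D$ points. By (3), their overlap is at most $\eta+D/(q-1)\le2\eta$ in both cases. Therefore

$$\sigma(V_\beta,V_{\beta'})\le2\eta+2\sqrt{3\eta^2}\le6\eta.\tag{4}$$

*What a cell must write.* Fix an index $g$ and assume the hypothesis of (iii). Its position satisfies

$$\psi(\pi)\equiv\psi(g)+\beta W+\xi\pmod T$$

for an integer $\xi$. The two rounding errors differ by less than $D$, and the error in $f_0$ contributes at most 1. Thus we may take $|\xi|\le D$. This has three consequences.

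1. We have $\mathrm{win}(\psi(\pi))=\mathrm{win}(\psi(g)+\xi)$, which is confined to two consecutive integers. With Lemma 5(iii), this gives $v<R$, depending only on $g$, such that $A(\pi)\in\{v,v+1\}$.
2. If $A(\pi)>0$, then $\psi(g)+\xi$ is more than $D$ away from $W\mathbb Z$. Hence $\tau_\beta(\pi)=\tau_0(g)$.
3. Since $w=2D+1$ divides $W$, the residue $\psi(\pi)\bmod w$ determines $\xi$.

By the first two, child $\alpha$ must be $P(c,v+F)$, where

$$c=(\hat g(\alpha)+x_\alpha,\ \tau_0(g)),\qquad F=[A(\pi)>v].$$

The symbol $c$ depends on $x_\alpha$ alone.

*The program.* Factor $v+1$ of $P(c,v+F)$ has as its $j$th child $\rho_{F\cdot\mathrm{bit}_j(c)}$, tagged by $j$. We express this bit as a function of a sum of $D+1$ small integers. For $i\le D$, put

$$z_i=\begin{cases}\psi_i(g_i+x_{\alpha_i})\bmod w&\text{if }\mathrm{ramp}(g_i+x_{\alpha_i})>v,\\ Dw&\text{otherwise.}\end{cases}$$

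Put $z_{D+1}=0$ if $\mathrm{bit}_j(c)=1$, and $z_{D+1}=Dw$ otherwise.

If $\sum_iz_i\ge Dw$, the required bit is 0. Otherwise, the sum determines $\xi$, and the bit is $[\mathrm{win}(\psi(g)+\xi)>v]$. Each $z_i$ depends on one input and is at most $2(D+1)^2$. The switch therefore gives a simple program for factor $v+1$. We use these formulas for all $x$, whether or not the hypothesis of (iii) holds.

The later factors are constant. The first $v$ factors have fixed shape and only add tags that depend on $x_\alpha$. After they are included, letters depend on at most two inputs and filler lists on at most one. So each cell has a program, and Lemma 5 gives a program that outputs $V_\beta$ under the hypothesis of (iii).

*The strings.* The logarithm of the size of $V_\beta$, and hence its height $t$, is $m^{o(1)}$. Take $M=\lceil(12t/\eta)^2\rceil$ and $Y_\beta=\overline{V_\beta}$. The length of these strings and the construction time are $2^{m^{o(1)}}$. Lemma 1 and (4) give (ii). Lemma 2 gives (i) and (iii). □

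### 4.2 The Reduction

**Proof of Theorem 1:** Let $J=\lceil2/\varepsilon\rceil$. Apply Theorem 3 with $Q=\lceil4/\varepsilon^2\rceil$ and $\zeta=1/J^2$.

*Records.* Given a sample $(a,b)$, choose $\beta\in\{0,\dots,Q-1\}$ uniformly. Form the vectors

$$u=(a,\ b+\lfloor\beta q/Q\rfloor),\qquad s'=(-s,\ 1).$$

Pad them with zeros and split each into $d$ blocks of dimension $m'=\lceil(m+1)/d\rceil$. Define

$$u(z)=\sum_{i<d}u_iz^i,\qquad s'(z)=\sum_{i<d}s'_iz^{-i},\qquad f(z)=\langle u(z),s'(z)\rangle .$$

Then $f\in\mathcal P$, and for an LWE sample its constant term is $\lfloor\beta q/Q\rfloor+e$.

Suppose that $\varphi_i$ depends on $x_\alpha$ and $x_{\alpha'}$. The $i$th token of the record $X$ is $(i,u(\alpha),u(\alpha'))$. We can form $X$ without knowing $s$.

*The dictionary.* The dictionary $h_s$ maps a token $(i,y,y')$ to the value of $\varphi_i$ at

$$x_\alpha=\langle y,s'(\alpha)\rangle,\qquad x_{\alpha'}=\langle y',s'(\alpha')\rangle .$$

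By Theorem 3(iii), $h_s(X)=Y_\beta$ whenever $|e|\le m^{3/2}$. We have $|\Sigma|=p\,q^{2m'}=2^{O(m/\log^{0.4}m)}$. The output vocabulary has at most $2|\Sigma|$ tokens, and records have length $p$.

*The distinguisher.* Give the learner examples $\langle X,Y_\beta\rangle$ made from independent samples, followed by one fresh record, and enforce its time bound. Accept if its answer $Z$ satisfies $\mathrm{sim}(Z,Y_\beta)\ge\varepsilon$ for the $\beta$ of that record. This takes time $2^{O(m/\log^{0.4}m)}$.

For LWE samples, all errors are at most $m^{3/2}$ with probability $1-o(1)$. In that event, the simulated examples and the target string are exactly those of $h_s$. We therefore accept with probability at least $\varepsilon-o(1)$.

For uniform samples, the fresh record is independent of its $\beta$, and so is $Z$. We claim that $Z$ is $\varepsilon$-similar to fewer than $J$ of the strings $Y_\beta$.

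Suppose otherwise, and let $L=\max(|Z|,|Y_0|)$. The common subsequences give $J$ sets of positions of $Z$, each of size at least $\varepsilon L$. The intersection of two such sets spells a common subsequence of two different $Y_\beta$, so it has size at most $\zeta L$. Their union then has size at least

$$J\varepsilon L-\binom J2\zeta L>L,$$

which is impossible.

Thus we accept uniform samples with probability at most $(J-1)/Q\le\varepsilon/2$. The advantage is at least $\varepsilon/2-o(1)$. □

## 5. IMPLICATIONS FOR RECORD MATCHING

### 5.1 Negative Examples

A matching system may only need to classify pairs. Call $\langle X,Y\rangle$ *positive* if $Y=h(X)$, and *$\varepsilon$-negative* if $\mathrm{sim}(Y,h(X))\le\varepsilon$.

**THEOREM 4.** *Fix $\varepsilon\in(0,1/2)$. Under Assumption 1, no polynomial-time learner, given correctly labeled pairs, predicts the label of a fresh pair with probability $1/2+\varepsilon$ for all dictionaries and all distributions on positive and $\varepsilon$-negative pairs.*

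**Proof:** Use Section 4.2 with $Q=2$ and $\zeta=\varepsilon$. Pair each record with $Y_{\beta'}$ for an independent uniform $\beta'$, and label it positive when $\beta'=\beta$.

For LWE samples, conditioned on all errors being small, the pairs are independent and correctly labeled. The learner then succeeds with probability at least $1/2+\varepsilon$. For uniform samples, the fresh label is independent of everything the learner sees, so it succeeds with probability $1/2$. □

### 5.2 Order-Independent Similarity

For contrast, we record a consequence of the standard closure method for linear concepts [10].

**PROPOSITION 1.** *Fix $t\ge1$. From $N$ examples, a polynomial-time learner outputs the exact multiset of $t$-grams of $h(X)$ with probability at least $1-(|\Sigma|+1)^t/(N+1)$.*

**Proof:** Pad $X$ with $t-1$ end markers, and let $v(X)$ be its vector of $t$-gram counts. A $t$-gram of $h(X)$ that starts in the replacement of one token is determined by that token and the next $t-1$. The desired counts are therefore a linear function of $v(X)$.

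The learner answers whenever $v(X)$ lies in the span of the training vectors. Among $N+1$ vectors, at most $(|\Sigma|+1)^t$ lie outside the span of the others. Exchangeability gives the bound. □

For $t=1$, any ordering of the predicted bag has a complete alignment with $h(X)$ in the sense of [3], using identity rules alone. Jaccard and cosine similarity on $t$-grams can likewise be computed exactly. What is hard to learn is the order of the output over long distances.

## 6. RELATED WORK

A dictionary is a nonerasing string homomorphism. Ehrenfeucht and Rozenberg [9] showed that finding a homomorphism between two words is NP-complete. The closest learning result we know is by Mayer, Hamza and Kunčak [15]. They prove NP-completeness of fitting single-state tree-to-string transducers, and give efficient algorithms when the examples are closed under subtrees or chosen by the learner. These lower bounds, like that of [3], require an exact solution of a prescribed form. They do not exclude an approximate predictor of some other form.

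Representation-independent hardness for automata goes back to Kearns and Valiant [12]; see also Daniely and Vardi [7]. Automata have hidden states, whereas a dictionary has none. We follow [12] and Klivans and Sherstov [14] in using decryption as the target function. Tiegel [17] also derives learning lower bounds from exponential lattice assumptions.

Several ingredients come from elsewhere. Khot and Naor [13] exploit the small edit cost of cyclic shifts. Andoni, Krauthgamer and Onak [2] combine shifts at many scales through a substitution product. Bukh and Guruswami [6] use many scales to keep common subsequences short. The masking in Lemma 6 is in the style of Beaver [4] and of Ishai and Kushilevitz [11]. The polynomial in Section 4.2 is the MatDot encoding of Dutta et al. [8], which is related to the inner product protocol of Aaronson and Wigderson [1]. Our construction hides such shifts exactly while keeping the outputs far apart, so that the examples contain no noise.

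## 7. CONCLUSION

Error-free examples suffice to learn the bag of tokens that a dictionary produces, under any distribution. If LWE is exponentially hard, no polynomial-time learner can guarantee any constant edit similarity to the output string. In this setting, ignoring order as in [3] is the difference between an easy problem and an intractable one.

Our instances are artificial and their constants are very large, so the theorem does not predict failure on addresses or citations. It shows that, under the assumption, a guarantee for edit distance needs restrictions on the data or further input from an expert. We leave open which realistic restrictions suffice, and whether polynomial hardness of LWE gives the same conclusion.

## 8. REFERENCES

[1] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Computation Theory*, 1(1), 2009.

[2] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*, 2010.

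[3] A. Arasu, S. Chaudhuri, and R. Kaushik. Learning string transformations from examples. In *VLDB*, 2009.

[4] D. Beaver. Efficient multiparty protocols using circuit randomization. In *CRYPTO*, 1991.

[5] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50(4), 2003.

[6] B. Bukh and V. Guruswami. An improved bound on the fraction of correctable deletions. In *SODA*, 2016.

[7] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[8] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover. On the optimal recovery threshold of coded matrix multiplication. *IEEE Trans. Information Theory*, 66(1), 2020.

[9] A. Ehrenfeucht and G. Rozenberg. Finding a homomorphism between two words is NP-complete. *Information Processing Letters*, 9(2), 1979.

[10] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM J. Computing*, 21(2), 1992.

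[11] Y. Ishai and E. Kushilevitz. Randomizing polynomials: A new representation with applications to round-efficient secure computation. In *FOCS*, 2000.

[12] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 41(1), 1994.

[13] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

[14] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. In *FOCS*, 2006.

[15] M. Mayer, J. Hamza, and V. Kunčak. Proactive synthesis of recursive tree-to-string functions from examples. In *ECOOP*, 2017.

[16] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[17] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.
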